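# Optimal polynomial-time approximation of kernel-regularized Rényi divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the function-space regularized Rényi divergences of Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet can be evaluated in polynomial time when the regularizer is $L$ times a maximum mean discrepancy (MMD). Such a divergence lies between $0$ and $\log L+O(1)$. For Matérn and inverse multiquadric kernels, and for the Gaussian kernel on the sphere, we show that a sum-of-squares variational formula approximates it to within $(\frac14+o(1))\log L$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves a constant below $\frac14$, for any radial kernel. For the three families above we find the entire approximability curve. It changes shape at the order $\alpha=1$ and is attained everywhere by the same formula. The Gaussian kernel on the ball behaves differently: to leading order, no polynomial-time algorithm does better than one that ignores the data.

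## 1 Introduction

Rényi divergences are difficult to estimate from samples, and for orders above one they are typically infinite between empirical measures. Birrell et al. [1] addressed this by taking an infimal convolution with an integral probability metric. One of their principal examples uses the MMD of a kernel:

$$D_\alpha^L(P\|Q):=\inf_{\eta}\{D_\alpha(P\|\eta)+L\,\mathrm{MMD}(Q,\eta)\}.\tag{1}$$

Here $D_\alpha$ is the classical Rényi divergence, which is recovered as $L\to\infty$. The main theorem of [1] rewrites (1) as a concave maximization over test functions, and this is the basis of the numerical methods proposed there.

The test functions must keep one sign on the whole sample space, including points far from the data. We show that this constraint limits every efficient method of evaluating (1), whether or not it uses the dual formula, and we locate the limit exactly. Our contributions are the following.

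- We prove dimension-free approximation guarantees for a sum-of-squares version of the dual formula (Theorem 3.3).
- We prove that these guarantees are optimal among all polynomial-time algorithms (Theorem 4.1). For Matérn and inverse multiquadric kernels, and for the Gaussian kernel on the sphere, distinguishing $D_\alpha^L\le a\log L$ from $D_\alpha^L\ge b\log L$ takes polynomial time if $b>b_\alpha(a)$ and is NP-hard if $b<b_\alpha(a)$, where
$$b_\alpha(a):=\begin{cases}a+\frac12,&0<\alpha<1,\\ \frac{1+a}2,&1\le\alpha\le\infty.\end{cases}\tag{2}$$
- For the Gaussian kernel on the ball, we prove that it is NP-hard even to distinguish $D_\alpha^L\le\epsilon$ from $D_\alpha^L\ge(1-\epsilon)\log L$ (Theorem 4.2). The construction exploits the constant functions that admissibility in [1] adds to the kernel ball.

**Related work.** Without a sign constraint, as for the KALE divergence [2], kernel regularization leads to a finite convex program. The closest work on the constrained case is that of Stein et al. [3]. For $f$-divergences with finite recession constant, they obtain a finite program when the regularization is strong enough. Our results concern the opposite regime, in which (1) can register large divergences. The same constraint occurs in robust optimization over MMD balls [4], where enforcing it at finitely many points gives no error bound [5].

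Kernel sums of squares are due to Marteau-Ferey, Bach and Rudi [6], and Bach [7] used sums of squares to relax $f$-divergences. Our relaxation follows these works; the new parts are its approximation guarantee and its optimality. Polynomial nonnegativity and tight moment bounds are known to be NP-hard [8, 9], but those results give no gap on the scale $\log L$.

Our reduction hides a satisfying assignment from all low-degree moments. This idea comes from private circuits [10] and locally simulatable proofs, which Broadbent and Grilo [11] used to prove hardness of a marginal consistency problem. We implement it with Tseitin's parity systems [12].

## 2 Primal and dual formulations

Throughout, $X$ is either the unit sphere or the closed unit ball of $\mathbb R^d$, and $k$ is a fixed **radial kernel**,

$$k(x,y)=\kappa(|x-y|^2),\qquad \kappa(t)=\int_{(0,\infty)}e^{-st}\rho(ds),$$

with $\rho$ a probability measure. The Gaussian kernel has $\rho=\delta_s$, and we take $s$ rational. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space on $X$ and set

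$$\Gamma=\{c+g:\ c\in\mathbb R,\ \|g\|_k\le1\}.$$

The associated metric satisfies $\mathrm{MMD}(Q,\eta)^2=\iint k\,d(Q-\eta)\,d(Q-\eta)\le2$. Constants $C$ may depend on fixed parameters, but never on $d$, $L$ or the input.

We normalize $D_\alpha(P\|\eta)=\frac1{\alpha-1}\log\int dP^\alpha d\eta^{1-\alpha}$, with the usual meanings at $\alpha=1,\infty$. In the notation of [1], (1) is $D_\alpha^{L\Gamma,IC}$, and $R_\alpha^{L\Gamma,IC}=\alpha^{-1}D_\alpha^{\alpha L}$. Put

$$\beta=1-1/\alpha,\qquad M_\beta(h)=\Big(\int h^\beta dP\Big)^{1/\beta},\qquad M_0(h)=\exp\int\log h\,dP.$$

**Theorem 2.1 (Dual Formula; [1, Theorems 3.4, 4.2 and 4.5]).** *For $\alpha\in(0,\infty]$ and probability measures $P,Q$ on $X$,*

$$D_\alpha^L(P\|Q)=\sup_{h\in L\Gamma,\ h>0\text{ on }X}\Big\{\log M_\beta(h)-\int h\,dQ+1\Big\}.\tag{3}$$

We will repeatedly use the fact that $\eta\ge\theta P$ implies $D_\alpha(P\|\eta)\le\log(1/\theta)$. For $L\geq 1$, the choice $\eta=L^{-1}P+(1-L^{-1})Q$ in (1) gives

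$$0\le D_\alpha^L(P\|Q)\le\log L+\sqrt2.\tag{4}$$

**Remark 2.2.** The Lipschitz, total-variation and Dudley classes of [1] are stable under $h\mapsto\max\{h,c\}$. For them the sign constraint only needs to be imposed on the supports of $P$ and $Q$, and the obstruction studied here does not arise.

**Definition 2.3.** An **instance** consists of $d$, a positive integer $L$ written in unary, and finitely supported probability measures $P,Q$ on $X$ with rational atoms and weights. For $0<a<b<1$, the problem $\mathrm{Gap}_\alpha(a,b)$ is to distinguish

$$D_\alpha^L(P\|Q)\le a\log L\qquad\text{from}\qquad D_\alpha^L(P\|Q)\ge b\log L.$$

It is **easy** if, for some $L_0$, it can be solved in polynomial time on instances with $L\ge L_0$. It is **hard** if, for every $L_0$, it is NP-hard on those instances.

We take $\alpha$ to be rational or infinite. In algorithmic statements we also assume that $\kappa$ can be evaluated to inverse-polynomial accuracy in polynomial time.

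## 3 A sum-of-squares variational formula

Write $k_1\preceq k_2$ if $k_2-k_1$ is a positive semidefinite kernel. We use three standard facts [13]:

1. $\|f\|_{k_1+k_2}^2=\min\{\|f_1\|_{k_1}^2+\|f_2\|_{k_2}^2:f=f_1+f_2\}$.
2. If $k_1\preceq ck_2$ then $\|f\|_{k_2}\le\sqrt c\,\|f\|_{k_1}$.
3. $\|f_1f_2\|_{k_1k_2}\le\|f_1\|_{k_1}\|f_2\|_{k_2}$.

**Definition 3.1.** The **sum-of-squares Rényi functional** is

$$S_\alpha^L(P\|Q):=\sup_q\Big\{\log M_\beta(1+q)-\int q\,dQ\Big\},\tag{5}$$

where $q=\sum_l f_l^2$ ranges over finite sums with $\sum_l\|f_l\|_{1+k}^2\le L$.

**Definition 3.2.** The kernel is **almost multiplicative** on $X$ if for every $\delta>0$ there is a $C$ with the following property. For all $d$ and $L\ge1$, we can write $k^2=k_1+k_2$ on $X$ with positive semidefinite kernels satisfying $k_1\preceq CL^\delta k$ and $k_2(x,x)\le L^{-2}$.

**Theorem 3.3 (Approximation Guarantee).** *Write $D=D_\alpha^L(P\|Q)$ and $S=S_\alpha^L(P\|Q)$.*

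1. *On every instance, $S$ can be computed to within $1$ in polynomial time.*
2. *$D\le S+\frac12\log L+3$.*
3. *If $\alpha\ge1$ then $D\le\frac12(S+\log L)+3$.*
4. *If $k$ is almost multiplicative on $X$ then $D\ge S-\delta\log L-C_\delta$ for every $\delta>0$.*

*Proof.* (1) Let $\mathbf K$ be the Gram matrix of $1+k$ on the atoms $x_i$. The value vectors of functions with $\|f\|_{1+k}\le t$ are exactly the vectors $\mathbf K^{1/2}w$ with $|w|\le t$. Hence the feasible values in (5) are

$$q(x_i)=(\mathbf K^{1/2}B\mathbf K^{1/2})_{ii},\qquad B\succeq0,\quad\operatorname{tr}B\le L.$$

The objective is concave in $B$ because $\beta\le1$. It is $2$-Lipschitz in the supremum norm of $q\ge0$, so an inverse-polynomial approximation of $\mathbf K^{1/2}$ suffices. The ellipsoid method [14] now applies.

(2) and (3) If $\int h\,dQ>1$, dividing $h$ by this integral increases the objective in (3). We may therefore restrict (3) to $h=c+g>0$ with $\|g\|_k\le L$ and $\int h\,dQ\le1$. Then $|g|\le L$, so $|c|\le2L$, $h\le3L$ and $\|h\|_{1+k}^2\le5L^2$. Consequently $q=h^2/(5L)$ is feasible in (5), and $\int q\,dQ\le3/5$.

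Since $1+q\ge2h/\sqrt{5L}$, we obtain $\log M_\beta(h)\le S+\frac12\log L+1$. If $\beta\ge0$, then $M_\beta(h^2)=M_{2\beta}(h)^2\ge M_\beta(h)^2$, and so

$$S\ge2\log M_\beta(h)-\log(5L)-3/5.$$

Both claims now follow from (3).

(4) A feasible $q$ has norm at most $L$ for the kernel $(1+k)^2=1+(2k+k_1)+k_2$. Hence $q=c+g+q_2$ with

$$\|g\|_k\le L/\theta,\qquad |q_2|\le1,\qquad \theta:=(2+CL^\delta)^{-1/2}.$$

The function $h=\theta(2+c+g)$ belongs to $L\Gamma$ and satisfies $\theta(1+q)\le h\le3+q$ on $X$. Inserting it into (3) and maximizing over $q$ gives $D\ge S+\log\theta-2$. ∎

The following kernels are almost multiplicative. In each case we use that $k^2$ has mixing measure $\rho*\rho$.

1. **Matérn kernels**, including the Laplace kernel, on the sphere or the ball. Here $\rho(s)\propto s^{-\nu-1}e^{-c/s}$, so $\rho(s-t)\le2^{\nu+1}\rho(s)$ for $0\le t\le s/2$. Thus $\rho*\rho\le2^{\nu+2}\rho$, and we can take $k_2=0$.
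2. **Inverse multiquadrics**, on the sphere or the ball. Here $\rho(s)\propto s^{\nu-1}e^{-cs}$ and $\rho*\rho=Cs^\nu\rho$. Split the mixing integral at $s=C'(1+\log L)$, with $C'$ large enough that the tail has mass at most $L^{-2}$.
3. **The Gaussian kernel on the sphere.** With $\pi_\lambda$ the Poisson weights, $k=\sum_j\pi_{2s}(j)\langle x,y\rangle^j$ and $k^2=\sum_j\pi_{4s}(j)\langle x,y\rangle^j$. We have $\pi_{4s}(j)\le2^j\pi_{2s}(j)$. Split the second sum at $j=\delta\log_2L+C'$. Markov's inequality for $4^{j/\delta}$ bounds the tail by $L^{-2}$ when $C'$ is large.

## 4 Limits of polynomial-time approximation

We now show that the leading-order losses in Theorem 3.3 cannot be avoided.

**Theorem 4.1 (Approximability Curve).** *Let $\alpha\in(0,\infty]$ and $0<a<b<1$.*

1. *If $b<b_\alpha(a)$ then $\mathrm{Gap}_\alpha(a,b)$ is hard, for every radial kernel, on the sphere and on the ball.*
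2. *If $b>b_\alpha(a)$ and $k$ is almost multiplicative on $X$, then $\mathrm{Gap}_\alpha(a,b)$ is easy.*

**Theorem 4.2 (Gaussian Kernel on the Ball).** *Let $k$ be Gaussian and let $X$ be the ball. For all $\alpha\in(0,\infty]$ and $\epsilon\in(0,1)$, it is NP-hard to distinguish $D_\alpha^L\le\epsilon$ from $D_\alpha^L\ge(1-\epsilon)\log L$, with $L$ above any prescribed constant.*

Both lower bounds come from the following reduction, which is proved in Section 6.

**Theorem 4.3 (Reduction).** *Fix $\epsilon,\gamma\in(0,1)$ and $L_0$. Suppose that either* (A) *$\gamma>\frac12$, or* (B) *$k$ is Gaussian and $X$ is the ball. From a 3-CNF formula $\varphi$ one can compute in polynomial time an instance with $L\ge L_0$ such that:*

1. *If $\varphi$ is satisfiable, there is a probability measure $\eta\ge(1-\epsilon)P$ on $X$ with $L\,\mathrm{MMD}(Q,\eta)\le\epsilon$.*
2. *If $\varphi$ is unsatisfiable, there is an $f\in L^\gamma\Gamma$ with $f\ge0$ on $X$, $f\ge1$ on $\operatorname{supp}P$, and $\int f\,dQ\le1/L$.*

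*In case* (A) *we also have $\int f\,dQ=0$, and every atom has last coordinate zero.*

*Proof of Theorem 4.2.* Use case (B). If $\varphi$ is satisfiable, (1) gives $D_\alpha^L\le\epsilon-\log(1-\epsilon)$. Otherwise, $h=1+L^{1-\gamma}f$ in (3) gives $D_\alpha^L\ge(1-\gamma)\log L-1$. Take the parameters $\epsilon,\gamma$ of the reduction small and $L_0$ large. ∎

*Proof of Theorem 4.1.* We begin with part 2. If $D\le a\log L$, Theorem 3.3 gives $S\le(a+\delta)\log L+C_\delta$. If $D\ge b\log L$, it gives $S\ge(b-\frac12)\log L-3$, and also $S\ge(2b-1)\log L-6$ when $\alpha\ge1$. For $b>b_\alpha(a)$ and small $\delta$, the two ranges are separated by a positive multiple of $\log L$.

For part 1 we use case (A) of Theorem 4.3, with $\epsilon=\frac12$ and $L_0$ large.

First suppose $\alpha\ge1$. Choose a rational $a'\in(0,a)$ and $\gamma>\frac12$ with $1-(1-a')\gamma>b$. Keep $P$ and $Q$, and replace $L$ by $L'=\lfloor L^{1/(1-a')}\rfloor$. Put $\theta=L/L'$.

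If $\varphi$ is satisfiable, inserting $\theta\eta+(1-\theta)Q$ into (1) gives

$$D_\alpha^{L'}\le\log(2/\theta)+\tfrac12=a'\log L'+O(1).$$

Otherwise, inserting $h=1+L'L^{-\gamma}f$ into (3) gives

$$D_\alpha^{L'}\ge\log L'-\gamma\log L=(1-(1-a')\gamma)\log L'-O(1).$$

Now suppose $\alpha<1$, so that $\beta<0$. Choose a rational $a'$ and $\gamma\in(\frac12,1)$ with

$$\max\{0,b-\tfrac12\}<a'<\min\{a,\tfrac12\},\qquad a'+1-\gamma>b.$$

Let $\theta\in(0,1)$ be a rational number within a factor $2$ of $L^{a'\beta}$. Replace $P$ by $P'=\theta P+(1-\theta)\delta_{e_d}$.

If $\varphi$ is satisfiable, then $\int(dP')^\alpha d\eta^{1-\alpha}\ge\theta^\alpha2^{\alpha-1}$, and hence

$$D_\alpha^L(P'\|Q)\le\beta^{-1}\log\theta+O(1)=a'\log L+O(1).$$

Suppose $\varphi$ is unsatisfiable. Lemma 6.3, applied to a multiple of $x_d^2$, gives a nonnegative $f_*\in\Gamma$ that vanishes on $\operatorname{supp}Q$ and has $f_*(e_d)\ge1/C$. The function $h=1+\frac12L^{1-\gamma}f+\frac12Lf_*$ belongs to $L\Gamma$ and has $\int h\,dQ=1$. Since $a'+1-\gamma<1$,

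$$\int h^\beta dP'\le C\theta L^{(1-\gamma)\beta}+CL^\beta\le CL^{(a'+1-\gamma)\beta}.$$

Therefore $D_\alpha^L(P'\|Q)\ge(a'+1-\gamma)\log L-O(1)$. ∎

**Corollary 4.4 (Optimal Additive Error).** *Assume $\mathsf P\ne\mathsf{NP}$. Let $c_*$ be the infimum of those $c$ for which $D_\alpha^L$ can be approximated in polynomial time to within $c\log L+O(1)$. For every $\alpha\in(0,\infty]$:*

1. *$\frac14\le c_*\le\frac12$ for every radial kernel.*
2. *$c_*=\frac14$ if $k$ is almost multiplicative on $X$.*
3. *$c_*=\frac12$ for the Gaussian kernel on the ball.*

*Proof.* An approximation with constant $c$ solves $\mathrm{Gap}_\alpha(a,b)$ whenever $b-a>2c$. The lower bounds follow from Theorem 4.1, with $b=\frac12$ and $a$ small, and from Theorem 4.2. For the upper bounds, output $\frac12\log L$ and use (4), or output $S+\frac14\log L$ and use Theorem 3.3. ∎

**Remark 4.5.** The obstruction is not a shortage of samples. For $\alpha=\infty$, adding the constant $L\,\mathrm{MMD}(P,P')$ to $h$ in (3) shows that $D_\infty^L$ is $L$-Lipschitz in $P$ for the MMD. By (1), the same holds in $Q$. The $n$-sample plug-in estimator therefore has mean error at most $2L/\sqrt n$ in every dimension. Our instances can be sampled efficiently, so a polynomial-time estimator that beat Corollary 4.4 with high probability would imply $\mathsf{NP}\subset\mathsf{BPP}$.

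**Remark 4.6.** These are worst-case results in which $d$ and $L$ grow. We do not settle the boundary case $b=b_\alpha(a)$, nor the exact value of $c_*$ for every radial kernel.

## 5 Analytical examples

The reduction rests on two examples of constant size. In each, $Q_0$ lies on the boundary of a region and $P_0$ lies inside it. A measure $\eta_0$ that is allowed to leave the region can contain almost all of $P_0$ while reproducing many moments of $Q_0$.

**Block parities.** The first example produces the exponent $\frac12$.

**Lemma 5.1.** *Let $j,m_0\ge1$ and $m=jm_0$. There are a polynomial $G_0$ of degree $j$, with $G_0\ge-m_0$ on $\{\pm1\}^m$, and probability measures $P_0,Q_0,\eta_0$ on $\{\pm1\}^m$ with rational weights, such that:*

1. *$G_0=1$ on $\operatorname{supp}P_0$ and $G_0=0$ on $\operatorname{supp}Q_0$.*
2. *$\eta_0\ge(1-1/m_0)P_0$.*
3. *$Q_0$ and $\eta_0$ agree on all polynomials of degree at most $2j-1$.*

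*Proof.* Split the coordinates into $m_0$ blocks of size $j$, and let $\chi_i$ be the product of the coordinates in block $i$. Set $G_0=1-\sum_i(1-\chi_i)/2$. Let $P_0$, $Q_0$ and $\nu_0$ be uniform on the points where, respectively, none, exactly one, and all of the $\chi_i$ equal $-1$. Put $\eta_0=(1-1/m_0)P_0+\nu_0/m_0$.

A multilinear monomial has mean zero under each of these measures unless its variables form a union of blocks. In degree at most $2j-1$ this leaves only $1$ and the $\chi_i$. Each $\chi_i$ has mean $1-2/m_0$ under both $Q_0$ and $\eta_0$. ∎

For $m_0\ge2$ the degree $2j-1$ cannot be increased, since $G_0^2$ separates $Q_0$ from $\eta_0$. This is the same squaring that proves Theorem 3.3.

**An exponential curve.** With a non-algebraic boundary, arbitrarily many moments can be matched.

**Lemma 5.2.** *Let $s>0$, $\epsilon\in(0,1)$ and $r\ge1$. There are an integer $m$, a number $\xi\in(0,1)$, affine functions $T:\{\pm1\}^m\to[\frac12,1]$ and $Y:\{\pm1\}^m\to[0,2]$, and probability measures $P_0,Q_0,\eta_0$, the first two with rational weights, such that:*

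1. *$Ye^{-s(T-1/2)}$ equals $1-\xi$ on $\operatorname{supp}P_0$ and $1$ on $\operatorname{supp}Q_0$.*
2. *$\eta_0\ge(1-\epsilon)P_0$.*
3. *$\int Fe^{-sT}d(Q_0-\eta_0)=0$ for all polynomials $F$ of degree at most $r$.*

*Proof.* Let $J=\binom{r+2}2$ and choose a rational $\lambda>1$ with $\lambda^J\le\min\{2,e^{s/2}\}$. We first construct measures on pairs $(i,y)$. Define

$$\Phi(i,y)=\big(1,\ (\lambda^{-i}i^ly^{l'})_{l+l'\le r}\big)\in\mathbb R^{J+1}.$$

The $J$ sequences $i\mapsto i^l\lambda^{(l'-1)i}$ are a basis of solutions of a linear recurrence of order $J$, so they are linearly independent on $i=1,\dots,J$. Hence the vectors $\Phi(i,\lambda^i)$, $1\le i\le J$, are a basis of the hyperplane on which the coordinates $1$ and $\lambda^{-i}y$ agree.

Let $Q_0$ and $P_0$ be uniform on the points $(i,\lambda^i)$ and $(i,(1-\xi)\lambda^i)$, $1\le i\le J$, respectively. The function $1-\lambda^{-i}y$ equals $0$ on $\operatorname{supp}Q_0$, $\xi$ on $\operatorname{supp}P_0$, and $-1$ at $(0,2)$. Therefore

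$$\int\Phi\,dQ_0-(1-\epsilon)\int\Phi\,dP_0-(1-\epsilon)\xi\,\Phi(0,2)=\sum_{i=1}^Jw_i\Phi(i,\lambda^i)$$

for unique coefficients $w_i$. These tend to $\epsilon/J$ as $\xi\to0$. Fix a small rational $\xi>0$ for which they are all positive. Then

$$\eta_0=(1-\epsilon)P_0+(1-\epsilon)\xi\,\delta_{(0,2)}+\sum_iw_i\delta_{(i,\lambda^i)}$$

is a probability measure with $\int\Phi\,d\eta_0=\int\Phi\,dQ_0$.

Let $m_1$ be a common denominator of the values of $y$ that occur, and put $m=J+2m_1$. On $\{\pm1\}^m$, let $I$ count the entries $+1$ among the first $J$ coordinates, and let $m_1Y$ count those among the rest. Put $T=\frac12+I\log(\lambda)/s$. Replace each point mass at $(i,y)$ by the uniform measure on $\{I=i,\ Y=y\}$.

Under this measure, the mean of a polynomial of degree at most $r$ is a polynomial of degree at most $r$ in $(i,y)$. This is the usual symmetrization [15]: a product of $l$ distinct $0/1$ indicators from the first block and $l'$ from the second has mean proportional to $\binom il\binom{m_1y}{l'}$. Since $e^{-sT}=e^{-s/2}\lambda^{-I}$, part 3 follows. ∎

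## 6 Proofs

It remains to prove Theorem 4.3. We write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$.

The first lemma makes it possible to leave a prescribed set $V$ exactly when $\varphi$ is satisfiable, while keeping the satisfying assignment out of the low-degree moments. We write $v(z)$ for the first $m$ coordinates of $z$.

**Lemma 6.1.** *Fix $m,r\ge1$ and $V\subset\{\pm1\}^m$. From $\varphi$ one can compute in polynomial time:*

- *a perfect square $N\ge m$;*
- *a polynomial $p$ of degree at most $6$, nonnegative on $\{\pm1\}^N$, with $\|p\|_1\le CN$;*
- *for each $v\in V$, a probability measure $\mu_v$ with rational weights on $\{z\in\{\pm1\}^N:v(z)=v,\ p(z)=0\}$.*

*These have the following properties.*

1. *If $\varphi$ is unsatisfiable, then $p(z)\ge1$ for all $z\in\{\pm1\}^N$ with $v(z)\notin V$.*
2. *If $\varphi$ is satisfiable, there are also probability measures $\mu_v$ on $\{z\in\{\pm1\}^N:v(z)=v\}$ for $v\notin V$. For every polynomial $F$ of degree at most $r$, the map $v\mapsto\int F\,d\mu_v$ is then a polynomial of degree at most $r$ on $\{\pm1\}^m$.*

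*Proof.* Identify $\{\pm1\}$ with $\mathbb F_2$. Take a NAND circuit that receives a point of $\{\pm1\}^m$ and an assignment, and accepts if the point lies in $V$ or the assignment satisfies $\varphi$. Let $w$ list its wire values. The statement that $w$ is an accepting computation with first input $v$ is a system of equations of the forms

$$w_i+v_i=0,\qquad w_l+w_{l'}w_{l''}+1=0,\qquad w_{\rm out}+1=0.$$

Write each wire value as a sum of $2r+1$ new variables, called shares, and expand. Every equation becomes $c_1+\dots+c_\ell=0$ with $2\le\ell\le C$. Each term $c_i$ is the constant $1$, a coordinate of $v$, or a product of at most two shares.

To each equation attach an $\ell\times\ell$ grid graph with a variable on every edge. Require the edges at the diagonal vertex $(i,i)$ to sum to $c_i$, and those at every other vertex to sum to $0$. Since the grid is connected, these vertex equations are solvable exactly when $\sum_ic_i=0$.

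Let $z$ consist of $v$, the shares and the edge variables. Pad it to a square length $N$ with coordinates that are held constant under all the measures below. Let $p(z)$ count the violated vertex equations. There are at most $N$ vertex equations, each involving at most six variables. This gives the bounds on $p$ and proves part 1.

Given an accepting pair $(v,w)$, draw the shares uniformly subject to their sums. Then draw the edge variables of each grid independently and uniformly among the solutions. We claim that the mean of any multilinear monomial of degree at most $r$ is a function of at most $r$ coordinates of $v$, and that this function does not depend on $w$.

Condition on the shares, and let $A$ be the set of edges of one grid that occur in the monomial. The sum of the variables in $A$ is a uniform bit unless $A$ lies in the row space of the vertex equations. In the latter case $A$ is the edge boundary of a vertex set $U$, and the sum equals $\sum_{(i,i)\in U}c_i$.

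Replacing $U$ by its complement if necessary, assume that it contains at most half of the diagonal. Match each $(i,i)\in U$ with a distinct $(i',i')\notin U$, and join the two along row $i$ and column $i'$. These paths are edge-disjoint and each meets $A$. Thus $U$ contains at most $|A|$ diagonal vertices.

It follows that the conditional mean of the monomial is either zero or a fixed function of at most $r$ coordinates of $v$ and at most $2r$ shares. Any $2r$ shares are independent uniform bits, whatever $w$ is. This proves the claim.

For $v\in V$, use the computation $w$ on the all-zero assignment. For $v\notin V$, use a satisfying assignment if there is one. The claim gives part 2.

Finally, we make the supports small. Each coordinate of $z$ is generated from a bounded number of uniform random bits, namely those of at most three wires and one grid. Replacing these bits by $t$-wise independent bits, for a large enough constant $t$, therefore preserves all moments of degree at most $r$. For constant $t$, a $t$-wise independent sample space can be listed in polynomial time [16]. ∎

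Next we pass from the cube to $\mathbb R^N$, raising the degree by only four.

**Lemma 6.2.** *Let $G$ have degree at most $j$, where $j$ is even. Define*

$$G^\sharp=G-\tfrac12\sum_i(z_i^2-1)z_i\partial_iG,\qquad E_j=\sum_i(z_i^2-1)^2(1+z_i^j).$$

*If $\Lambda\ge2^{j+2}(j+1)\|G\|_1$, then $G^\sharp+\Lambda E_j$ agrees with $G$ on $\{\pm1\}^N$ and is at least $\min_{\{\pm1\}^N}G$ on $\mathbb R^N$. Moreover, $\|G^\sharp\|_1\le(j+1)\|G\|_1$ and $\|E_j\|_1\le8N$.*

*Proof.* The norm bounds and the agreement on the cube are immediate. Direct differentiation shows that $\nabla G^\sharp=0$ on the cube. Given $z$, let $z^0$ be a vertex with the same signs, and put $\Delta=\|z-z^0\|_\infty$. Expanding each monomial of $G^\sharp$ about $z^0$ gives

$$|G^\sharp(z)-G(z^0)|\le2^{j+2}\|G^\sharp\|_1\max\{\Delta^2,\Delta^{j+2}\}.$$

At a coordinate attaining $\Delta$ we have $|z_i^2-1|\ge\Delta$, and also $|z_i|\ge\Delta$ if $\Delta>1$. Hence $E_j(z)\ge\max\{\Delta^2,\Delta^{j+2}\}$. ∎

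**Lemma 6.3.** *There is a positive function $\omega$ such that*

$$\|F\,\omega(|\cdot|^2)\|_k\le C_j\|F\|_1$$

*for every $d$ and every polynomial $F$ of degree at most $j$ on $\mathbb R^d$. For the Gaussian kernel one can take $\omega(t)=e^{-st}$.*

*Proof.* Choose $s_0>0$ with $\rho([s_0,\infty))>0$ and put $\omega(t)=\int_{[s_0,\infty)}e^{-st}\rho(ds)$. The kernel has the feature map into $L^2(\rho;\ell^2)$ with components

$$e^{-s|x|^2}\sqrt{(2s)^{|n|}/n!}\;x^n,$$

where $n$ is a multi-index. The function $x^n\omega(|x|^2)$ is represented by the vector whose only nonzero component is $1_{s\ge s_0}\sqrt{n!/(2s)^{|n|}}$. Its norm is bounded in terms of $j$ and $s_0$. Sum over the monomials of $F$. ∎

In both cases below we lift measures from $\{\pm1\}^m$ using Lemma 6.1. That is, we set $\widehat P=\sum_vP_0(v)\mu_v$, and define $\widehat Q$ and $\widehat\eta$ in the same way. The set $V$ will contain the supports of $P_0$ and $Q_0$, so $\widehat P$ and $\widehat Q$ are always computable. The measure $\widehat\eta$ is used only when $\varphi$ is satisfiable, and it is never computed.

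*Proof of Theorem 4.3, case (A).* Choose $m_0\ge1/\epsilon$ and an even $j\ge6$ with $(j+5)/(2j-1)\le\gamma$. Apply Lemma 5.1, and then Lemma 6.1 with $r=2j-1$ and $V=\{G_0\ge0\}$. For a large integer constant $C_0$, put

$$u=C_0N^{j+4},\qquad L=u^{2j-1},\qquad\sigma=\frac{2u}{u^2+1},\qquad\tau=\frac{u^2-1}{u^2+1}.$$

Map $z\in\{\pm1\}^N$ to the random point

$$x(z,i)=\big(\sigma z/\sqrt N,\ \tau e_i,\ 0\big)\in\mathbb R^N\times\mathbb R^{u^{4j}}\times\mathbb R,$$

where $i$ is uniform on $\{1,\dots,u^{4j}\}$. These points are rational and lie on the sphere. Let $P,Q,\eta$ be the images of $\widehat P,\widehat Q,\widehat\eta$. The instance has polynomial size.

Suppose $\varphi$ is satisfiable. Then $\eta\ge(1-\epsilon)P$, and $\widehat Q-\widehat\eta$ annihilates all polynomials of degree at most $r$. For $i\ne i'$,

$$k\big(x(z,i),x(z',i')\big)=\kappa\big(2-2\sigma^2\langle z,z'\rangle/N\big).$$

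Since $\kappa$ is smooth near $2$, its Taylor polynomial of degree $r$ approximates this to within $C\sigma^{4j}\le Cu^{-4j}$. The event $i=i'$ has probability $u^{-4j}$. Thus, for each $z'$, the kernel averaged over $i,i'$ is within $Cu^{-4j}$ of a polynomial of degree at most $r$ in $z$. It follows that $\mathrm{MMD}(Q,\eta)^2\le Cu^{-4j}$, and so $L\,\mathrm{MMD}(Q,\eta)\le C/u\le\epsilon$.

Suppose $\varphi$ is unsatisfiable. Then $G(z)=G_0(v(z))+m_0p(z)$ is nonnegative on the cube. It equals $1$ on $\operatorname{supp}\widehat P$ and $0$ on $\operatorname{supp}\widehat Q$. Lemma 6.2 gives a polynomial $H\ge0$ on $\mathbb R^N$ with the same values on the cube, of degree at most $j+4$, and with $\|H\|_1\le CN^2$. Writing $x^{(1)}$ for the first $N$ coordinates of $x$, define

$$f(x)=H\big(\sqrt N x^{(1)}/\sigma\big)\,\omega(|x|^2)/\omega(1).$$

This function is nonnegative, equals $1$ on $\operatorname{supp}P$, and vanishes on $\operatorname{supp}Q$. By Lemma 6.3 and $\sigma\ge1/u$,

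$$\|f\|_k\le CN^2(\sqrt N u)^{j+4}\le u^{j+5}\le L^\gamma.\qquad∎$$

*Proof of Theorem 4.3, case (B).* Choose an odd $r>1$ with $30/(r-1)\le\gamma$. Apply Lemma 5.2, and then Lemma 6.1 with $V=\{Y\le e^{s(T-1/2)}\}$. We regard $T$ and $Y$ as affine functions of $z$. For a large integer constant $C_0$, put

$$u=C_0N,\qquad L=u^{(r-1)/2},\qquad A(z)=T(z)-N/u^2.$$

On the cube, $0\le A\le1$. Let $\zeta\in\{\pm1\}^{u^2}$ be drawn from an $(r+1)$-wise independent sample space of polynomial size. Map $z$ to the random point

$$x(z,\zeta)=u^{-1}\big(z,\ \sqrt{A(z)}\,\zeta\big)\in\mathbb R^{N+u^2}.$$

Then $|x(z,\zeta)|^2=T(z)\le1$. Let $P,Q,\eta$ be the images of $\widehat P,\widehat Q,\widehat\eta$. We round the atoms at the end.

Suppose $\varphi$ is satisfiable, so that $\eta\ge(1-\epsilon)P$. For $x=x(z,\zeta)$ and $x'=x(z',\zeta')$ we have

$$k(x,x')=e^{-sT(z)}e^{-sT(z')}e^{2s\langle x,x'\rangle},\qquad \langle x,x'\rangle=u^{-2}\langle z,z'\rangle+\sqrt{A(z)A(z')}\,Z,$$

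where $Z=u^{-2}\langle\zeta,\zeta'\rangle$. The first term of $\langle x,x'\rangle$ is at most $1/u$ in absolute value. The odd moments of $Z$ up to order $r$ vanish, and $\mathbb EZ^{r+1}\le Cu^{-r-1}$.

Expand $e^{2s\langle x,x'\rangle}$ to degree $r$ and average over $\zeta,\zeta'$. The remainder is at most $Cu^{-r-1}$. Only even powers of $\sqrt{A(z)}$ survive, so the main term is a polynomial of degree at most $r$ in $z$. By Lemmas 5.2 and 6.1, its product with $e^{-sT(z)}$ is annihilated by $\widehat Q-\widehat\eta$. Hence $\mathrm{MMD}(Q,\eta)^2\le Cu^{-r-1}$, that is, $L\,\mathrm{MMD}(Q,\eta)\le C/u$.

Suppose $\varphi$ is unsatisfiable. For $t\in[0,1]$ define

$$G_t(z)=2(1+s)p(z)-Y(z)\big(1+s(t-T(z))\big).$$

We claim that $G_t\ge-e^{s(t-1/2)}$ on the cube. If $v(z)\notin V$, then $p(z)\ge1$ and so $G_t(z)\ge0$. If $v(z)\in V$, then

$$Y\big(1+s(t-T)\big)\le Ye^{s(t-T)}\le e^{s(t-1/2)}.$$

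Since $\|G_t\|_1\le CN$ uniformly in $t$, Lemma 6.2 shows that, for a suitable constant $C'$,

$$H(z,t):=G_t^\sharp(z)+C'NE_6(z)\ge-e^{s(t-1/2)}\qquad\text{on }\mathbb R^N\times[0,1].$$

The polynomial $H$ is affine in $t$, has degree at most $10$ in $z$, and satisfies $\|H\|_1\le CN^2$. Define

$$f(x)=\frac2\xi\Big(1+e^{s/2}e^{-s|x|^2}H\big(ux^{(1)},|x|^2\big)\Big).$$

Then $f\ge0$ on the ball. At an atom of $P$ or $Q$ we have $p=0$ and $|x|^2=T$, so $f=\frac2\xi(1-Ye^{-s(T-1/2)})$. This equals $2$ on $\operatorname{supp}P$ and $0$ on $\operatorname{supp}Q$.

The polynomial $H(ux^{(1)},|x|^2)$ has degree at most $12$ and coefficient norm at most $CN^2u^{10}(N+u^2)\le Cu^{14}$. Since $\Gamma$ is invariant under adding constants, Lemma 6.3 gives $f\in u^{15}\Gamma\subset L^\gamma\Gamma$.

Finally, move every atom of $P$ and $Q$ by at most $1/(uL^2)$ to a rational point of the ball. In the satisfiable case, move the component $(1-\epsilon)P$ of $\eta$ in the same way. For the Gaussian kernel, $|g(x)-g(y)|\le\sqrt{2s}\,\|g\|_k|x-y|$. Hence the MMD changes by at most $C/(uL^2)$, and the values of $f$ at the atoms change by at most $C/(uL)$. Both conclusions hold once $C_0$ is large. ∎
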